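# Dimension Dependence of Langevin Monte Carlo Without a Lipschitz Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Zha and Tao proved that Langevin Monte Carlo (LMC) mixes in $\widetilde O(\sqrt d/\epsilon)$ steps when the potential $f$ is strongly convex and smooth and $\nabla\Delta f$ grows at most linearly. We keep their growth condition and drop smoothness, bounding the Hessian only at the minimizer. For polynomial potentials the mixing time remains $\widetilde O(\sqrt d/\epsilon)$. For general potentials it is $\widetilde O(d^{7/8}/\epsilon)$, and the exponent $7/8$ is optimal. The growth condition admits polynomials of degree at most four, and this is exactly where the $\sqrt d$ rate ends: for well-conditioned convex polynomials of even degree $p\ge4$, the optimal exponent is $1-2/p$. The upper bounds hold in 2-Wasserstein distance for unmodified LMC started at the minimizer, with only the last iterate projected onto a large ball. They rest on new decay estimates for the Hessian eigenvalues of convex functions.

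## 1 Introduction

LMC samples from $\mu\propto e^{-f}$ on $\mathbb R^d$ by an Euler discretization of Langevin dynamics, and its cost as a function of $d$ has been studied extensively. Li, Zha and Tao (2022) obtained the rate $\widetilde O(\sqrt d/\epsilon)$ from three hypotheses: strong convexity, a globally Lipschitz gradient (smoothness), and
$$|\nabla\Delta f(x)|\le G(1+|x|).\tag{1}$$
They asked whether (1) can be removed, and Pedrotti and Whalley (2026) showed that it can.

We ask the reverse question: can smoothness be removed if (1) is kept? Li, Zha and Tao motivate (1) by observing that it allows monomials up to degree four. Yet their theorem covers no quartic, since a polynomial with bounded Hessian is quadratic. Under (1) alone the Hessian can have norm of order $d$ on the ball of radius $\sqrt d$, so restricting to that ball does not rescue the $\sqrt d$ rate.

Superlinear gradients are usually handled by taming or projecting every step (Brosse et al., 2019; Pang et al., 2025; Yang and Wang, 2025; Lytras and Ntousis, 2026). These works also allow non-convex potentials, but the powers of $d$ can be large. Other analyses replace smoothness in part by an average curvature (Dalalyan and Karagulyan, 2026; Xin and Zhang, 2026). They still restrict the step size by a global Lipschitz constant.

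**Our contributions.** We determine the worst-case dimension dependence of LMC, up to logarithms, in three classes of strongly convex potentials.

- For polynomials satisfying (1), it is $\sqrt d$.
- For all potentials satisfying (1), it is $d^{7/8}$.
- For polynomials of even degree $p\ge4$ whose Hessian is bounded on Gaussian average, it is $d^{1-2/p}$.

The main new ingredient is Theorem 4.1. It shows that, where $\mu$ lives, convexity limits both the size and the number of large Hessian eigenvalues. A second ingredient is a mean-square bound with no global smoothness constant (Theorem 3.1). The lower bounds come from explicit potentials that are well conditioned at the minimizer and stiff at distance of order $\sqrt d$ from it.

## 2 Preliminaries

**Notation.** After a shift and a rescaling, $f\in C^3$ satisfies $f(0)=0$, $\nabla f(0)=0$ and $H:=\nabla^2f\succeq I$. Hence
$$\tfrac12|x|^2\le f(x)\le x\cdot\nabla f(x),\qquad |x|^2\le x\cdot\nabla f(x)\le|\nabla f(x)|^2 .$$
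The eigenvalues of $H(x)$ are $\lambda_1(x)\ge\dots\ge\lambda_d(x)$, and $\Delta_Vf$ is the trace of $H$ over a subspace $V$. We write $\xi=\xi_V+\xi_\perp$ for a standard Gaussian vector split along $V$ and $V^\perp$. The Bregman divergence is $D(y,x)=f(y)-f(x)-\nabla f(x)\cdot(y-x)$. Constants $c,C,\epsilon_0$ depend only on the constants in the assumptions, never on $d$.

**Langevin Monte Carlo.** With step size $h$ and $\bar x_0=0$, the iteration is
$$\bar x_{k+1}=\bar x_k-h\nabla f(\bar x_k)+\sqrt{2h}\,\xi_{k+1}.$$
For superlinear gradients, rare trajectories explode and dominate the moments (Hutzenthaler et al., 2011), so $W_2$ requires some truncation. In the spirit of Milstein and Tretyakov (2005), we leave the iteration alone and truncate the output. Let $\Pi_R$ be the projection onto the centered ball of radius $R$, and set
$$\tau_{\rm mix}(\epsilon)=\min\big\{k:\ W_2(\mathrm{Law}(\Pi_{d/\epsilon}\bar x_k),\mu)\le\epsilon\ \text{ for some }h>0\big\}.$$

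**Langevin dynamics.** Let $X_t$ and $Y_t$ solve $dx=-\nabla f(x)dt+\sqrt2\,dB_t$ with $X_0\sim\mu$ and $Y_0=0$. The increments of $B$ also drive LMC. We use two published facts.

(F1) By the Bakry–Émery criterion (Bakry et al., 2014), $\mu$ and $\rho_t=\mathrm{Law}(Y_t)$ satisfy log-Sobolev and Poincaré inequalities with constant 1. In particular, the $r$-neighborhood of a set of probability at least $1/2$ has probability at least $1-2e^{-cr^2}$.

(F2) The curve $\rho_t$ is the $W_2$ gradient flow of the geodesically convex functional $\mathcal H=\mathrm{KL}(\cdot\|\mu)$ (Ambrosio et al., 2008). Its right metric speed $|\dot\rho_t|$ therefore satisfies, for every $\nu$ with $\mathcal H(\nu)<\infty$,
$$W_2^2(\rho_t,\nu)+2t\big(\mathcal H(\rho_t)-\mathcal H(\nu)\big)+t^2|\dot\rho_t|^2\le W_2^2(\rho_0,\nu)$$
(Muratori and Savaré, 2020, Theorem 3.5).

## 3 Mean-Square Analysis Without Global Smoothness

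Let $K=\{x: x\cdot\nabla f(x)\le6d\}$, and let $K_r$ be its closed $r$-neighborhood. Define
$$F^2=\mathbb E_\mu\|H\|_F^2,\qquad \mathcal D_h=\mathbb E_\mu D\big(x+h\nabla f(x),x\big).$$

**Theorem 3.1 (Sampling Error Bound: General Case).** Suppose $f$ has polynomial growth and $\Delta f\le C_0(d+f)$. There are $c,C>0$, depending only on $C_0$, with the following property. Let $h\le1$, $N\ge1/h$, $\ell^2\ge C(Nh^2d+\log 2N)$ and $R\ge\sqrt{6d}+\ell$. If $\lambda_1\le1/(8h)$ on $K_\ell$, then
$$W_2^2(\mathrm{Law}(\Pi_R\bar x_N),\mu)\le C\big(de^{-Nh/4}+h^2F^2+\mathcal D_h+R^2e^{-c\ell^2}\big).$$

**Remark (what is new).** The splitting of the local error into a telescoping part and a martingale part is taken from Pedrotti and Whalley (2026). They bound the resulting corrector with the smoothness constant. We isolate its leading term $\frac h2\nabla f$ and charge it to $\mathcal D_h$, which is an average under $\mu$.

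We must also keep LMC near the set $K$, which need not be convex. For this we combine a crude comparison based on convexity, in the manner of Durmus et al. (2019) and Lehec (2023), with Kirszbraun's theorem and Gaussian concentration.

## 4 Non-Asymptotic Analysis of Langevin Monte Carlo

**A 1 (Strong Convexity, Curvature at the Minimizer).** $H\succeq I$ everywhere, and $H(0)\preceq LI$.

**A 2 (Linear Growth of $\nabla\Delta f$).** Condition (1) holds for all $x$.

**A 3 (Well-Conditioned Polynomial).** For an even $p\ge4$, $f$ is a polynomial of degree at most $p$, and $\mathbb EH(\sigma\xi)\preceq LI$ for $0\le\sigma\le1$.

**Remark.** Since $0\preceq H\preceq(\Delta f)I$, a convex polynomial satisfying A2 has degree at most four. For such a polynomial $\mathbb EH(\sigma\xi)=H(0)+\frac{\sigma^2}2\nabla^2\Delta f$ and $\|\nabla^2\Delta f\|\le G$. So for polynomials, A1 and A2 imply A3 with $p=4$ and constant $L+G/2$.

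**Theorem 4.1 (Decay of the Hessian Spectrum).** Let $V$ be any subspace of dimension $j$.

(a) Under A1 and A2, if $n\ge d$ and $x\cdot\nabla f(x)\le n$, then $\Delta_Vf(x)\le C\sqrt j\,n^{7/8}\log 2n$. In particular,
$$\lambda_j(x)\le C\,j^{-1/2}\,n^{7/8}\log 2n .$$

(b) Under A1 and A3, $\Delta_Vf(x)\le Cj(1+f(x)/j)^{1-2/p}$ for every $x$. In particular,
$$\lambda_j(x)\le C\big(1+f(x)/j\big)^{1-2/p}.$$

In both cases the decay is at least $j^{-1/2}$. Up to logarithms, the Frobenius norm, which governs the bias, thus obeys the same bound as the operator norm, which governs stability.

**Theorem 4.2 (Upper Bound of Mixing Time).** Assume A1. Let $\alpha=7/8$ under A2, and $\alpha=1-2/p$ under A3. For $\epsilon\le\epsilon_0$,
$$\tau_{\rm mix}(\epsilon)\le C\,\frac{d^{\alpha}}{\epsilon}\log^3\frac d\epsilon .$$

**Corollary 4.3 (Quartic Potentials).** Every polynomial satisfying A1 and A2 has $\tau_{\rm mix}(\epsilon)=\widetilde O(\sqrt d/\epsilon)$.

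Table 1 compares these bounds with earlier ones. Its first three rows do not apply under our assumptions. Even if they are localized to a ball of radius of order $\sqrt d$, A2 allows $M$ of order $d$ there, so none of them is sublinear in $d$.

| | Mixing time, up to logarithms | Assumption |
|---|---|---|
| Li, Zha and Tao (2022) | $(M^2+G)\sqrt d/\epsilon$ | $H\preceq MI$ and A2 |
| Pedrotti and Whalley (2026) | $M\sqrt d/\epsilon$ | $H\preceq MI$ |
| Dalalyan and Karagulyan (2026, Thm. 1) | $M+M_{\rm av}d/\epsilon^2$ | $H\preceq MI$, average smoothness $M_{\rm av}$ |
| Pang et al. (2025), projected LMC | $d^5/\epsilon$, in total variation | quartic growth, possibly non-convex |
| Corollary 4.3 | $\sqrt d/\epsilon$ | A1, A2, polynomial |
| Theorem 4.2 | $d^{7/8}/\epsilon$ | A1, A2 |
| Theorem 4.2 | $d^{1-2/p}/\epsilon$ | A1, A3 |

*Table 1: Mixing time bounds. Strong convexity, where assumed, is normalized to 1.*

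**Optimality.** None of our exponents can be lowered.

**Theorem 4.4 (Lower Bound of Mixing Time).** In each case of Theorem 4.2 there are dimension-free constants $L,G$ and, for every large $d$, an admissible potential such that for all $\epsilon\le\epsilon_0$,
$$\tau_{\rm mix}(\epsilon)\ge c\Big(d^\alpha+\frac{\sqrt d}\epsilon\Big)\log d .$$
The same bound holds if the output is not projected. For $p=4$ the potential can be taken quadratic.

**Discussion.** The exponent $7/8$ arises in two stages. Near the minimizer, A2 allows growth like $\sqrt d\,u^4$ along a coordinate $u$. This reaches the typical energy $d$ when the curvature is $d^{3/4}$. Convexity then lets the curvature focus, as near the tip of a cone, to $d^{3/4}/\delta$ at distance $\delta\sqrt d$ from the tip. Over that distance, A2 lets $\Delta f$ change by only $\delta d$. The two quantities agree at $\delta=d^{-1/8}$.

## 5 Examples

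**Potentials with the $\sqrt d$ rate.** Corollary 4.3 needs no sparsity or product structure. It covers $\frac12|x|^2+|x|^4/d$. It also covers $\frac12|x|^2+\sum_i(a_i\cdot x)^4$ whenever $\sum_i|a_i|^2a_ia_i^\top\preceq CI$.

**A hard polynomial.** For $(u,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^n$ and $\alpha=1-2/p$, let
$$f_1=\tfrac12(u^2+y^2+|z|^2)+(u^2+n^{-\alpha}y^2)^{p/2}+\tfrac1n\big(|z|^2+(y-\sqrt n)^2\big)^2+4\sqrt n\,y-n .$$
Thermal motion of $z$ pushes $y$ to order $\sqrt n$, where the curvature in $u$ is of order $n^\alpha$. If the step is too large, LMC explodes.

**A hard potential under A2.** Appendix C.3 constructs a potential $f_2$ in which $z$ pushes $y$ into the tip of a smoothed cone. If the step is too large, oscillations in $u$ keep $y$ away from the tip. This resembles the self-stabilization of gradient descent (Damian et al., 2023).

## 6 Conclusion

For polynomial potentials, the growth condition of Li, Zha and Tao replaces smoothness at only a logarithmic cost. For general potentials the dimension exponent rises from $1/2$ to exactly $7/8$.

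Three questions remain. (i) Our bounds match in $d$ in every case, but jointly in $d$ and $\epsilon$ only for quartics. Is $d^\alpha+\sqrt d/\epsilon$ the true order? (ii) The lower bounds concern a constant step size and a start at the minimizer. Can step schedules or momentum do better? (iii) We have not tracked $L$ and $G$. What is the sharp dependence on them?

## Appendix A. Proof of Theorem 3.1 (Sampling Error Bound)

Put $M=1/(8h)$. We use the three-point inequality
$$\langle\nabla f(x)-\nabla f(y),x+w-y\rangle=D(x+w,y)+D(y,x)-D(x+w,x)\ge-D(x+w,x).\tag{2}$$

### A.1 Stability near $K$

Let $x\in K$ and step a distance $\ell/8$ along $-\nabla f(x)$. Since $f\ge0$,
$$0\le6d-|\nabla f(x)|\ell/8+M\ell^2/128 .$$
As $\ell^2\ge Chd$, this gives $|\nabla f|\le M\ell/8$ on $K$, hence $|\nabla f|\le3M\ell/8$ on $K_{\ell/4}$.

Now let $x,y\in K_{\ell/4}$ and $q=\nabla f(x)-\nabla f(y)$. The vector $w=-q/M$ has length at most $3\ell/4$, so $D(x+w,x)\le M|w|^2/2$. Then (2) yields
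$$\langle q,x-y\rangle\ge4h|q|^2.\tag{3}$$
Since also $\langle q,x-y\rangle\ge|x-y|^2$, the map $x\mapsto x^+=x-h\nabla f(x)$ is $\sqrt{1-h}$-Lipschitz on $K_{\ell/4}$.

For $x\in K_{\ell/4}$ the segment $[x,x^+]$ lies in $K_\ell$, so $f(x^+)\le f(x)-\frac h2|\nabla f(x)|^2$. By convexity, for every $y\in\mathbb R^d$,
$$|x^+-y|^2\le|x-y|^2+2h\big(f(y)-f(x^+)\big).\tag{4}$$

### A.2 LMC stays near $K$

*The diffusions.* Let $\omega(t)^2=\mathbb E|Y_t|^2=W_2^2(\rho_t,\delta_0)$. Itô's formula gives $\omega\omega'=d-\mathbb E[Y_t\cdot\nabla f(Y_t)]$, so $\omega^2\le2dt$. Fact (F2) with $\nu=\rho_t$ gives $|\omega'|\le\omega/t$. Hence
$$\mathbb Ef(Y_t)\le\mathbb E[Y_t\cdot\nabla f(Y_t)]\le3d.\tag{5}$$
Also $\mathbb E_\mu[x\cdot\nabla f]=d$. By Markov's inequality and (F1), each of $Y_t$ and $X_t$ lies outside $K_{\ell/16}$ with probability at most $2e^{-c\ell^2}$.

*A crude comparison.* Fix $k$. Write $y_r=Y_{kh+r}$, $b_r=B_{kh+r}-B_{kh}$ and $A_r=\int_0^r\nabla f(y_s)ds$, so that $y_h-\bar x_{k+1}=y_0-\bar x_k^+-A_h$. Convexity gives
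$$\langle\nabla f(y_r),\bar x_k^+-y_0\rangle\le f(\bar x_k^+)-f(y_0)+D(y_0,y_r).$$
If $\bar x_k\in K_{\ell/4}$, this and (4) give
$$|y_h-\bar x_{k+1}|^2\le|y_0-\bar x_k|^2+\zeta_k,\qquad\zeta_k:=2\int_0^hD(y_0,y_r)\,dr+|A_h|^2\ge0 .$$
The inequality $D(y_0+2\sqrt2b_r,y_r)\ge0$ rearranges to
$$D(y_0,y_r)\le\big[f(y_0+2\sqrt2b_r)-f(y_0)\big]+2\big[f(y_0)-f(y_r)\big]-2\langle\nabla f(y_r),A_r\rangle .$$
The last term integrates over $[0,h]$ to $-|A_h|^2$. The first bracket has mean at most $Chd$, by $\Delta f\le C_0(d+f)$, Gronwall's lemma and (5). Since $\frac d{dt}\mathbb Ef(Y_t)\le\mathbb E\Delta f(Y_t)\le Cd$, the second bracket has mean at most $\mathbb E[f(y_0)-f(y_h)]+Chd$. These differences telescope in $k$ to a nonpositive sum, so
$$\mathbb E\sum_{k<N}\zeta_k\le CNh^2d .$$
By the condition on $\ell$, with probability at least $1/2$ we have both $\sum_{k<N}\zeta_k\le(\ell/16)^2$ and $Y_{kh}\in K_{\ell/16}$ for all $k\le N$. On that event, induction gives $\bar x_k\in K_{\ell/8}$ for all $k\le N$.

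*Boosting the probability.* By Kirszbraun's theorem, $x\mapsto x^+$ extends from $K_{\ell/4}$ to a $\sqrt{1-h}$-Lipschitz map of $\mathbb R^d$. Let $\tilde x_k$ be the chain run with this extension and the same noise. It equals $\bar x_k$ up to and including the first exit from $K_{\ell/4}$, so $\mathrm{dist}(\tilde x_k,K)$ has a median at most $\ell/8$.

Moreover, $\tilde x_k$ is a $\sqrt2$-Lipschitz function of $(\xi_1,\dots,\xi_k)$. Gaussian concentration gives $\mathbb P(\tilde x_k\notin K_{\ell/4})\le e^{-c\ell^2}$. By a union bound, the events
$$\Omega_k=\{\bar x_i,X_{ih}\in K_{\ell/4}\text{ for all }i\le k\}$$
satisfy $\mathbb P(\Omega_N^c)\le Ce^{-c\ell^2}$.

### A.3 The error recursion

Let $e_k=X_{kh}-\bar x_k$ and $q_k=\nabla f(X_{kh})-\nabla f(\bar x_k)$. Then
$$e_{k+1}=e_k-hq_k+\delta_k,\qquad\delta_k=\int_0^h\big(\nabla f(X_{kh})-\nabla f(X_{kh+r})\big)dr .$$
Let $\mathcal L$ be the self-adjoint generator on $L^2(\mu)$. Following Pedrotti and Whalley, set
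$$g=h\phi(-h\mathcal L)\nabla f,\qquad\phi(s)=\frac1{1-e^{-s}}-\frac1s .$$
Then $(I-e^{h\mathcal L})g=\int_0^h(I-e^{r\mathcal L})\nabla f\,dr$. Therefore $\delta_k=g(X_{kh})-g(X_{(k+1)h})+\eta_k$, where $\eta_k$ has mean zero given the history up to time $kh$.

Write $g=\frac h2\nabla f+g_1$. We have $0\le\phi(s)-\frac12\le\min(\frac12,\sqrt s)$, $\langle\nabla f,-\mathcal L\nabla f\rangle_\mu=F^2$, and $\mathbb E_\mu|\nabla f|^2=\mathbb E_\mu\Delta f\le F^2$. The spectral theorem and the bound $\mathbb E|\psi(X_r)-\psi(X_0)|^2\le2r\langle\psi,-\mathcal L\psi\rangle_\mu$ then give
$$\mathbb E_\mu|g|^2\le h^2F^2,\qquad\mathbb E_\mu|g_1|^2\le h^3F^2,\qquad\mathbb E|\eta_k|^2\le6h^3F^2 .$$

Put $U_k=e_k+g(X_{kh})$, so that $U_{k+1}=U_k-hq_k+\eta_k$. Let $x=X_{kh}$ and $w=h\nabla f(x)$. On $\Omega_k$,
$$\begin{aligned}|U_k-hq_k|^2&=|U_k|^2-h\langle q_k,e_k\rangle-h\langle q_k,e_k+w\rangle-2h\langle q_k,g_1\rangle+h^2|q_k|^2\\&\overset{(i)}\le|U_k|^2-h\langle q_k,e_k\rangle+hD(x+w,x)+|g_1|^2+2h^2|q_k|^2\\&\overset{(ii)}\le(1-\tfrac h4)|U_k|^2+\tfrac h2|g|^2+hD(x+w,x)+|g_1|^2 .\end{aligned}$$
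Here $(i)$ uses (2), and $(ii)$ uses (3) and $\langle q_k,e_k\rangle\ge|e_k|^2\ge\frac12|U_k|^2-|g|^2$. Thus $a_k=\mathbb E[|U_k|^2;\Omega_k]$ satisfies
$$a_{k+1}\le(1-h/4)a_k+8h^3F^2+h\mathcal D_h,\qquad a_0\le2d+2h^2F^2 .$$
Unrolling gives $\mathbb E[|e_N|^2;\Omega_N]\le C(de^{-Nh/4}+h^2F^2+\mathcal D_h)$.

On $\Omega_N$ the projection does nothing. The complement contributes at most $CR^2\,\mathbb P(\Omega_N^c)^{1/2}$, by Cauchy–Schwarz. ∎

## Appendix B. Proofs of the Upper Bounds in Section 4

### B.1 Proof of Theorem 4.1(a)

Integrating (1) gives $\Delta f(x)\le C(d+|x|^2)$. Write $u=\Delta_Vf$, so that $0\le u\le\Delta f$.

**Lemma B.1 (Harnack Inequality).** For all $x,y$ and $\sigma>0$, with $m=d+|x|^2$,
$$|\mathbb Eu(x+\sigma\xi)-u(x)|\le G\sqrt j\,\sigma\,(1+|x|+\sigma\sqrt d),\tag{6}$$
$$u(y)\le3u(x)+C\sqrt{jm}\,\log(2m)\,(1+|x-y|^2).\tag{7}$$

*Proof.* The heat equation and Gaussian integration by parts give
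$$\partial_\sigma\mathbb Eu(x+\sigma\xi)=\mathbb E[\nabla\Delta f(x+\sigma\xi)\cdot\xi_V].$$
Cauchy–Schwarz and (1) then give (6).

For (7), let $\sigma=4(1+|x-y|)\sqrt{\log2m}$ and $\theta=(y-x)/\sigma$. The density ratio of $\mathcal N(y,\sigma^2I)$ to $\mathcal N(x,\sigma^2I)$ at $y+\sigma\xi$ is $\exp(\theta\cdot\xi+|\theta|^2/2)$. It is at most 3 unless $\theta\cdot\xi>1/2$, an event of probability at most $(2m)^{-2}$. Since $\|u(y+\sigma\xi)\|_{L^2}\le Cm\sigma^2$,
$$\mathbb Eu(y+\sigma\xi)\le3\,\mathbb Eu(x+\sigma\xi)+C\sigma^2 .$$
Now apply (6) at $x$ and at $y$. Each error is at most $C\sqrt{jm}\,\sigma^2$. ∎

Let $x\cdot\nabla f(x)\le n$, so $|x|^2\le n$. Put $\beta=\log2n$. If $j>n^{1/4}$, then $u(x)\le Cn\le C\sqrt j\,n^{7/8}$ and we are done. So assume $j\le n^{1/4}$, and let $t=1-\delta$ with $0<\delta\le1/2$.

*Step 1: curvature at $tx$.* Inequality (7), with base point $0$ and one-dimensional subspaces, gives $f(w)\le Cn\beta$ for $|w|=n^{1/8}$. By convexity,
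$$f(tx)\ge f(x)-\delta n,\qquad f(tx\pm\delta w)\le f(x)+C\delta n\beta .$$
The second difference of $f$ at $tx$ with increment $\delta w$ is thus at most $C\delta n\beta$. So at some point within distance $n^{1/8}$ of $tx$, the second derivative in the direction of $w$ is at most $Cn^{3/4}\beta/\delta$. Inequality (7) transfers this bound to $tx$. The direction was arbitrary, so
$$\lambda_1(tx)\le Cn^{3/4}\beta/\delta.\tag{8}$$

*Step 2: from $tx$ to $x$.* The functions $\Phi(s)=\mathbb Ef(s(x+\xi))$ and $\Psi(s)=\mathbb Ef(s(x+\xi_\perp))$ are convex and nondecreasing for $s\ge0$. By (1) and the heat equation, $|\mathbb E\nabla f(x+\xi)-\nabla f(x)|\le C\sqrt n$. Hence
$$\Phi'(1)=x\cdot\mathbb E\nabla f(x+\xi)+\mathbb E\Delta f(x+\xi)\le Cn .$$
The convex function $r\mapsto\mathbb Ef(s(x+\xi_\perp+r\xi_V))$ equals $\Psi(s)$ at $r=0$ and $\Phi(s)$ at $r=1$. Its derivative is $s^2r\,\mathbb Eu(s(x+\xi_\perp+r\xi_V))$. Therefore
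$$\begin{aligned}\int_0^1r\,\mathbb Eu(x+\xi_\perp+r\xi_V)\,dr&=\Phi(1)-\Psi(1)\le\Phi(t)-\Psi(t)+C\delta n\\&\le\mathbb Eu(tx+t\xi)+C\delta n .\end{aligned}$$
By (6) and (8), the right side is at most $C(jn^{3/4}\beta/\delta+\delta n)$. By (6) and (7), for each $r\in[0,1]$,
$$u(x)\le\mathbb Eu(x+\xi)+C\sqrt{jn}\le3\,\mathbb Eu(x+\xi_\perp+r\xi_V)+Cj^{3/2}\sqrt n\,\beta .$$
Integrating against $2r\,dr$ gives
$$u(x)\le C\beta\big(jn^{3/4}/\delta+\delta n+j^{3/2}\sqrt n\big).$$
Take $\delta=\frac12\sqrt j\,n^{-1/8}$. For the eigenvalue bound, let $V$ be spanned by the top $j$ eigenvectors of $H(x)$. ∎

### B.2 Proof of Theorem 4.1(b)

We use repeatedly that all norms are equivalent on polynomials of degree at most $p$ in one or two variables. The case $j=1$ is related to the generalized Cauchy–Schwarz inequalities for convex forms (El Khadir, 2020).

The polynomial $t\mapsto f(tx)$ takes values in $[0,f(x)]$ on $[0,1]$, so $f(2x)\le Cf(x)$. By convexity,
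$$f(x+y)\le C\big(f(x)+f(y)\big).\tag{9}$$
The polynomial $Q(r,\sigma)=\mathbb Ef(r\xi_V+\sigma\xi_\perp)-\mathbb Ef(\sigma\xi_\perp)$ is even and convex in $r$. On the triangle $0\le r\le\sigma\le1$, A3 gives
$$0\le Q(r,\sigma)\le\sigma\,\partial_rQ(\sigma,\sigma)=\sigma^2\,\mathbb E\Delta_Vf(\sigma\xi)\le Lj .$$
So all its coefficients are $O(j)$. Setting $\sigma=0$,
$$\mathbb Ef(r\xi_V)\le Cj(1+r^p)\qquad(r\ge0).\tag{10}$$
Let $\rho^p=1+f(x)/j$. By (9) and (10), the polynomial $r\mapsto\mathbb Ef(x+r\xi_V)$ takes values in $[0,Cj\rho^p]$ on $[0,\rho]$. Its $r^2$ coefficient is $\frac12\Delta_Vf(x)$, which is therefore at most $Cj\rho^{p-2}$. ∎

### B.3 Proof of Theorem 4.2 (Upper Bound of Mixing Time)

In both cases $\Delta f\le C(d+f)$; under A3 this is Theorem 4.1(b) with $j=d$.

*Moments.* From $f(x/2)\le f(x)/2$ we get $\mathbb E_\mu e^{f/2}\le2^d$. Integration by parts gives $\mathbb E_\mu|\nabla f|^r\le(r-1)\mathbb E_\mu[|\nabla f|^{r-2}\Delta f]$ for $r\ge2$. Thus $f$, $|\nabla f|^2$ and $n(x):=d+x\cdot\nabla f(x)$ are $O(d)$ in every fixed $L^r(\mu)$. Summing the squared eigenvalue bounds of Theorem 4.1,
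$$F^2\le Cd^{2\alpha}\log^3 2d .$$
Another integration by parts gives
$$\mathbb E_\mu[\nabla f^\top H\nabla f]=F^2+\mathbb E_\mu[\nabla f\cdot\nabla\Delta f].\tag{11}$$
We claim that $\mathcal D_h\le Ch^2d^{2\alpha}\log^32d$ whenever $h^2d\le1$.

*The claim under A2.* The last term of (11) is $O(d)$. By (7),
$$D(x+w,x)\le\tfrac32w^\top H(x)w+C\sqrt{n}\,\log(2n)\,(|w|^2+|w|^4).$$
Insert $w=h\nabla f(x)$ and take expectations.

*The claim under A3.* Inequality (10) with $j=1$ gives $f(w)\le C(1+|w|^p)$. By (9), both $f$ and $\Delta f$ are $O(n)$ on the ball of radius $n^{1/p}$ about $x$. Restricting to lines, we get $|\partial_v^if(x)|\le Cn^{1-i/p}$ for unit vectors $v$, and $|\nabla\Delta f(x)|\le Cn^{1-1/p}$.

For $p\ge6$, the last term of (11) is then at most $Cd^{3/2-1/p}\le Cd^{2\alpha}$. For $p=4$, $\Delta f$ is a nonnegative quadratic with Hessian at most $2LI$. So $|\nabla\Delta f|^2\le4L\Delta f$, and that term is $O(d)$. Finally,
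$$D(x+w,x)\le f(x+w)+f(x-w)-2f(x)\le w^\top H(x)w+Cn^{1-4/p}(|w|^4+|w|^p).$$
With $w=h\nabla f(x)$, the last term has mean at most $Cd^{1-4/p}h^2d=Ch^2d^{2\alpha}$. This proves the claim.

*Parameters.* Put
$$T=\log(d/\epsilon),\quad h=\epsilon d^{-\alpha}T^{-2},\quad N=\lceil12T/h\rceil,\quad\ell^2=d^{1-\alpha}+T^2,\quad R=d/\epsilon .$$
Under A2, Theorem 4.1(a) and (7) give $\lambda_1\le C(d^{7/8}+\sqrt d\,\ell^2)\log2d$ on $K_\ell$. Under A3, we have $f\le C(d+\ell^p)$ on $K_\ell$, so $\lambda_1\le C(d^\alpha+T^{p-2})$ there.

For small $\epsilon_0$, both bounds are at most $1/(8h)$. The conditions on $\ell$ and $R$ also hold, since $Nh^2d\le13\epsilon d^{1-\alpha}/T$ and $\log2N\le CT$. Theorem 3.1 bounds the squared error by
$$C\big(\epsilon^3+\epsilon^2/T+e^{2T-cT^2}\big)\le\epsilon^2 .\qquad∎$$

## Appendix C. Proof of Theorem 4.4 (Lower Bound of Mixing Time)

Let $n=\lfloor(d-2)/3\rfloor$ and
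$$f=f_0(u,y,z)+\tfrac12|w_1|^2+|w_2|^2,\qquad z,w_1,w_2\in\mathbb R^n .$$
Any remaining coordinates are independent standard Gaussians. We take $f_0$ standard quadratic for $p=4$, $f_0=f_1$ for $p\ge6$, and $f_0=f_2$ for the class A2. Below, $o(1)$ refers to $n\to\infty$.

Suppose accuracy $\epsilon$ is reached at step $k$ with step size $h$. The projection is active with probability at most $(\sqrt d+\epsilon)^2\epsilon^2/d^2\le\epsilon$. So, with or without projection, there is a coupling with $X\sim\mu$ such that
$$\mathbb E\min(|\bar x_k-X|,1)\le2\epsilon.\tag{12}$$

### C.1 Two lemmas

**Lemma C.1 (Gaussian Blocks).** $h\le C\epsilon/\sqrt n$ and $kh\ge c\log n$.

*Proof.* For $i=1,2$, the block $\sqrt i\,w_i$ of $\bar x_k$ has law $\mathcal N(0,v_iI)$, where $v_i=2ih\sum_{l<k}(1-ih)^{2l}$. Test (12) against $|\sqrt i\,w_i|-\sqrt n$, truncated to $[-1,1]$. This function is monotone in the radius, and a standard Gaussian in $\mathbb R^n$ has norm within $1/2$ of $\sqrt n$ with probability at least $c$. Hence $\min(1,\sqrt n\,|\sqrt{v_i}-1|)\le C\epsilon$, which gives $|v_i-1|\le\delta:=C\epsilon/\sqrt n$.

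In particular $k\ge1$ and $4h\le v_2\le2$. The numbers $a_i=(1-ih)^{2k}=1-v_i(1-ih/2)$ satisfy $|a_i-ih/2|\le\delta$ and $a_2\le a_1$. Thus $h\le4\delta$ and $e^{-4kh}\le a_1\le3\delta$. ∎

This adapts the Gaussian example of Li, Zha and Tao to a start at the minimizer. It gives $k\ge c\sqrt d\,\epsilon^{-1}\log d$ and settles $p=4$.

For the other cases we may assume $k\le n$, since otherwise $k\ge cd^\alpha\log d$ already. By Lemma C.1 it suffices to rule out $h>\Lambda n^{-\alpha}$ for a large constant $\Lambda$. Assume this inequality from now on.

In both examples the first coordinate obeys $u_{i+1}=m_iu_i+\sqrt{2h}\,\xi_{i+1}$, with scalar noise and adapted multipliers $m_i$. If $|m_l|\ge3$ for $\sigma\le l<\sigma+i$, then
$$|u_{\sigma+i}|\ge3^i\Big(|u_\sigma|-\sqrt{2h}\sum_{l\ge1}3^{-l}|\xi_{\sigma+l}|\Big).\tag{13}$$
When $\sigma$ is a stopping time, the series has mean less than $1/2$.

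**Lemma C.2 (Instability).** Fix a window of at least $n^{1/4}$ steps. The probability that $|m_i|\ge3$ and $|u_i|\le n$ throughout the window is $o(1)$.

*Proof.* Fix $b>1$. Given the past, each step produces $|u_{i+1}|\ge b\sqrt{2h}$ with probability at least $\mathbb P(\xi\ge b)$. With probability $1-o(1)$ this happens in the first half of the window; let $\sigma$ be the first such time. The series in (13) is at most $b/2$ except with probability $1/b$. In that case (13) forces $|u|>n$ before the window ends, because $h\ge1/n$. Since $b$ is arbitrary, the lemma follows. ∎

### C.2 Polynomials of degree $p\ge6$

The potential $f_1$ is 1-strongly convex, with value and gradient zero at the origin. Its degree-$p$ term involves two variables and has bounded coefficients. Its quartic term has Hessian $(4|v|^2I+8vv^\top)/n$, where $v=(y-\sqrt n,z)$. So A1 and A3 hold with a dimension-free $L$.

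Put $a=u/n^{1/p}$, $s=y/\sqrt n$ and $\rho=|z|^2/n$. Then
$$m_i=1-h-hpn^\alpha(a_i^2+s_i^2)^{p/2-1}.$$
So $|m_i|\ge3$ whenever $\max(|a_i|,|s_i|)\ge a_*:=\Lambda^{-1/(p-2)}$.

While $|a_i|,|s_i|,\rho_i\le1$, the other coordinates satisfy
$$\rho_{i+1}=\rho_i+h\big(2+O(\rho_i)\big)+\eta_i,\qquad s_{i+1}=s_i+h\big(4\rho_i+O(|s_i|)\big)+\eta_i' ,$$
where $\eta_i,\eta'_i$ are martingale increments of conditional variance $O(h/n)$. By Doob's inequality, their stopped partial sums up to time 1 are uniformly $o(1)$ with probability $1-o(1)$. On that event, with $t=ih$, Gronwall's lemma gives
$$\rho_i=2t+O(t^2)+o(1),\qquad s_i=4t^2+O(t^3)+o(1).$$
Fix a small $t_0>0$ so that these estimates keep $|s_i|,\rho_i<1$ for $t\le t_0$ and give $s_i\ge t_0^2/2$ for $t\in[t_0/2,t_0]$. Then choose $\Lambda$ so that $a_*\le t_0^2/2$.

If $|a_i|<a_*$ up to time $t_0$, we get $|m_i|\ge3$ on a window of about $t_0/(2h)\ge c\sqrt n$ steps. By Lemma C.2, $|a_i|$ therefore reaches $a_*$ by time $t_0$ with probability $1-o(1)$. From then on, (13) and induction keep $|a_i|\ge a_*$ forever, again with probability $1-o(1)$.

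Since $kh\ge t_0$, we conclude that $|u_k|\ge a_*n^{1/p}$ with probability $1-o(1)$. But $\mathbb E_\mu u^2\le1$ by symmetry and (F1). This contradicts (12).

### C.3 The class A2

**Construction.** Use the scaled variables and parameters
$$a=\frac u{n^{1/8}},\quad s=\frac y{\sqrt n},\quad\rho=\frac{|z|^2}n,\quad\theta=\frac{|z|^2}{2n^{5/4}},\qquad A=n^{5/4},\quad r_0=n^{3/8}.$$
We first fix a small $c_0>0$ and set $s_*=c_0/4$, $y_*=s_*\sqrt n$ and $v=(u,y-y_*)$. We then fix $\gamma>0$, small in terms of $c_0$, and set
$$f_2=u^2+y^2+|z|^2+n\Gamma(s,\rho)+\gamma\big(\mathcal C(u,y)-n\Omega(a,s,\theta)\big).$$
The three pieces are as follows. All cutoffs are smooth and compactly supported.

*The cone* is $\mathcal C=A\big(r_0\,\nu(|v|/r_0)+y-y_*\big)$. Here $\nu$ is smooth, even and convex, with $\nu(r)=r$ for $r\ge1$ and $\nu'(r)\ge r$ on $[0,1]$. So $\mathcal C$ is convex, $0\le\partial_y\mathcal C\le2A$, and
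$$|\nabla^i\mathcal C|\le CA\max(|v|,r_0)^{1-i}\qquad(2\le i\le4).\tag{14}$$

*The push* is
$$\Gamma=-c_0\,s\,\chi_1(s,\rho)-\frac{\gamma n^{-1/4}}{2s_*^2}\,s\rho\,\chi_0(s,\rho).$$
The cutoff $\chi_1$ vanishes near the origin and equals 1 on $[-1,1]\times[\frac14,\frac34]$. The cutoff $\chi_0$ equals 1 near the origin.

*The dent*, which removes the curvature of the cone at the origin, is
$$\Omega=\frac{\zeta(s)\beta(\theta)}{s_*-s}\big(\omega(a)-\theta\omega''(a)\big).$$
Here $\omega$ is even, smooth and compactly supported, equals $a^2/2-a^6/30$ near 0, and has $\omega''(a)<1$ for $a\neq0$. With $\hat a=\min(|a|,1)$ we have $\omega''\le1-2c\hat a^4$ and $|\omega''''|\le C\hat a^2$. So for a constant $B$,
$$\omega''-\theta\omega''''\le(1-c\hat a^4)(1+B\theta^2).$$
Choose cutoffs with $\zeta(0)=\beta(0)=1$, $0\le\zeta\le e^{-s^2}$, $0\le\beta\le e^{-2B\theta^2}$ and $\operatorname{supp}\zeta\subset(-s_*/2,s_*/2)$.

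**Verification of A1.** Each piece vanishes at the origin together with its gradient. The Hessian of $n\Gamma$ has norm $O(c_0)+o(1)$. Strong convexity therefore follows, for small $\gamma$, once $\nabla^2(\mathcal C-n\Omega)\succeq-CI$. This needs checking only on the support of $\Omega$.

There, expanding $\sqrt{u^2+(y_*-y)^2}$ shows that $\mathcal C$ equals $na^2/(2(s_*-s))$ plus a function whose Hessian is $O(Au^2n^{-3/2})=O(1)$. Let $\Psi=a^2/(2(s_*-s))-\Omega$. By our choices,
$$\Psi_{aa}\ge c\min(1,\,a^4+s^2+\theta^2),\qquad\Psi_{aa}(0)=0 .$$
The functions $\Psi_{as}$ and $\Psi_{a\theta}$ are odd in $a$. Their $a$-derivatives vanish at the origin, because it minimizes $\Psi_{aa}$. So both are $O(|a|(|a|+|s|+|\theta|))$, and
$$\Psi_{as}^2+\Psi_{a\theta}^2\le C\Psi_{aa}\quad\text{on }\operatorname{supp}\Omega .$$
In the Hessian of $n\Psi$, the $uu$ entry is $n^{3/4}\Psi_{aa}$ and the $(y,z)$ block is $O(1)$. The off-diagonal block has norm at most $Cn^{3/8}(|\Psi_{as}|+|\Psi_{a\theta}|)$. Completing the square gives $\nabla^2(n\Psi)\succeq-CI$. At the origin the $uu$ entry and the off-diagonal block vanish, so $\nabla^2f_2(0)$ is bounded.

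**Verification of A2.** A direct computation gives
$$\Delta(n\Omega)=n^{3/4}(\Omega_{aa}+\Omega_\theta)+2n^{-1/4}\theta\,\Omega_{\theta\theta}+\Omega_{ss}.$$
Since $\beta'(0)=0$, the function $\Omega_{aa}+\Omega_\theta$ vanishes on $\{\theta=0\}$. Hence $|\nabla\Delta(n\Omega)|\le C(1+|z|+n^{5/8}\theta)$. On the support of $\Omega$ we have $n^{5/8}\theta\le Cn^{5/8}\sqrt\theta\le C|z|$, so the dent satisfies (1).

Both $\nabla\Delta\mathcal C$ and $\nabla\Delta(n\Gamma)$ are $O(\sqrt n)$ everywhere, which suffices for $|x|\ge c\sqrt n$. For $|x|\le c\sqrt n$, (14) gives $|\nabla^4\mathcal C|\le C$, so
$$\nabla\Delta\mathcal C=n^{1/4}s_*^{-2}e_y+O(|x|),\qquad\nabla\Delta(n\Gamma)=-\gamma n^{1/4}s_*^{-2}e_y .$$
The constant terms cancel in $f_2$, and A2 follows.

**The target reaches the tip.** We have $\nabla_zf=(2+O(c_0)+o(1))z$ and $\mathbb E_\mu[z\cdot\nabla_zf]=n$. By (F1), $\rho\in[\frac14,\frac34]$ with $\mu$-probability $1-o(1)$.

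Suppose $\mathbb E_\mu y<y_*-2r_0$. Then $y\le y_*-r_0$ except with probability $2e^{-cr_0^2}$. On that region, $\partial_y\mathcal C\le Au^2/(2r_0^2)=\sqrt n\,u^2/2$. Since $\mathbb E_\mu u^2\le1$ and $|\partial_y(n\Omega)|\le C\sqrt n$,
$$0=n^{-1/2}\,\mathbb E_\mu\partial_yf\le2\,\mathbb E_\mu s+\mathbb E_\mu\Gamma_s+C\gamma .$$
If $\mathbb E_\mu s\le-1/2$, the right side is negative because $\Gamma_s=O(c_0)+o(1)$. Otherwise $|s|\le1$ with probability $1-o(1)$, and the right side is at most $2s_*-c_0+C\gamma+o(1)<0$. Both cases are contradictory, so $\mathbb E_\mu y\ge y_*-2r_0$. By (F1) and (12),
$$\mathbb P(y_k\ge y_*-3r_0)\ge1/2.\tag{15}$$

**LMC does not reach the tip.** Take $\Lambda=100/\gamma$, so that $\gamma hA\ge100r_0$. Recall that $h\le Cn^{-1/2}$ and $k\le n$. With probability $1-o(1)$, all noise increments of $y$ up to step $k$ have size at most 1. On that event,
$$y_{i+1}=(1-2h)y_i-\gamma h\,\partial_y\mathcal C(u_i,y_i)+O(1).$$
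Since $\partial_y\mathcal C\ge0$ everywhere and $\partial_y\mathcal C\ge A$ for $y\ge y_*$, we have $y_i\le y_*+C$ and $y_{i+1}\le\max(y_i,0)+C$ throughout.

Suppose also that $y_k\ge y_*-3r_0$. Let $J=\lceil n^{1/4}\rceil+1$, which is at most $k$ by Lemma C.1. Since $J=o(r_0)$, we get $|y_i-y_*|\le4r_0$ for $k-J\le i\le k$.

If $|u_i|\ge8r_0$ for some such $i<k$, then $\partial_y\mathcal C\ge A/2$. The next step would lower $y$ by at least $50r_0-C$, which is impossible. Thus $|v_i|\le12r_0$ for $k-J\le i<k$. The dent vanishes at these points, so
$$m_i=1-2h-\gamma hA\,\frac{\nu'(|v_i|/r_0)}{|v_i|}\le1-\frac{100}{12}<-3,\qquad|u_i|\le n .$$
By Lemma C.2 this has probability $o(1)$, contradicting (15). ∎
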